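# Treatment Policies and the Bias of Adjustment for Generalizing Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

When subjects leave a trial because of side effects, generalizing the trial may require adjusting for variables that the treatment affects. In the target population these variables are recorded under routine care, so the adjusted estimate depends on how treatments are prescribed there. We determine this dependence for every selection diagram, covariate set and treatment policy. Either the ratio of the adjusted to the true probability is unbounded under every policy, or it is an average number of fixed points of a loop that feeds the treatments back into the policy's own inputs. The smallest and largest fixed-point counts are sharp bounds on the ratio. This yields a complete test for the policies under which adjustment is unbiased. On a natural family of diagrams, these policies are exactly the logically consistent classical processes studied in the physics of indefinite causal order, and some of them are compatible with no ordering of the treatments. When the policy is unknown, we show that deciding whether a valid adjustment set exists is NP-complete.

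## 1. Introduction

A common way to carry an experimental result to a new population is to reweight its strata. With treatments $\mathbf X$, outcomes $\mathbf Y$ and covariates $\mathbf Z$, the target effect $P^*_{\mathbf x}(\mathbf y)$ is estimated by

$$\hat P_{\mathbf x}(\mathbf y)=\sum_{\mathbf z}P_{\mathbf x}(\mathbf y\mid \mathbf z,S{=}1)\,P^*(\mathbf z). \tag{1}$$

The first factor comes from the units retained in the trial, and the second from the target population. Correa, Tian and Bareinboim (2019) gave a graphical criterion, *st-adjustment*, for (1) to be correct in every model of a diagram. The criterion admits descendants of the treatments, provided they can be arranged in a suitable order.

Once $\mathbf Z$ contains such descendants, $P^*(\mathbf z)$ depends on who gets treated in the target population. The effect $P^*_{\mathbf x}(\mathbf y)$ does not. Prescribing rules are often at least partly known, which suggests a question: *for a given treatment policy in the target, how wrong can (1) be, and for which policies is it exactly right?*

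**Example 1.** A trial studies $k$ drugs. Drug $X_i$ affects a blood level $D_i$. Together with an unrecorded trait $U_i$, this level causes a side effect $E_i$, which drives dropout. The traits and the drugs also affect the outcome:

$$X_i\to D_i\to E_i\to S,\qquad E_i\leftarrow U_i\to Y,\qquad X_i\to Y .$$

A registry of the target population records $\mathbf Z=\{D_i,E_i: i\le k\}$. Physicians there see a yes/no sign $r_i$ of each trait. Suppose that $k=3$, and that each drug is indicated by one sign and ruled out by another:

$$X_1=\neg r_2\wedge r_3,\qquad X_2=\neg r_3\wedge r_1,\qquad X_3=\neg r_1\wedge r_2. \tag{2}$$

Each drug is now confounded with the side effects of both others, and no subset of $\mathbf Z$ satisfies st-adjustment. Nevertheless, we will see that (1) is exactly correct under this guideline, whatever the other mechanisms are. Under the simpler guideline $X_1=r_3,\ X_2=r_1,\ X_3=r_2$, it can overstate a risk by a factor arbitrarily close to 2.

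The paper makes three contributions.

1. **Sharp Bias Bounds.** For every diagram, covariate set and policy, we decide whether the ratio $\hat P_{\mathbf x}(\mathbf y)/P^*_{\mathbf x}(\mathbf y)$ is bounded, and if so we find its infimum and supremum (Thm. 1). Policies may be random or sequential, and may use unmeasured variables.
2. **Characterization of Exact Policies.** We give a necessary and sufficient condition for a policy to make (1) correct (Thm. 2). In Example 1, it is the condition that defines classical processes without a predefined causal order (Cor. 1).
3. **Hardness of Choosing Covariates.** We prove that it is NP-complete to decide whether some available set is valid under all policies (Thm. 3). Hence the polynomial-delay guarantee stated by Correa et al. (2019, Thm. 6) cannot hold unless P = NP.

## 2. Preliminaries and Related Work

**Selection Diagrams and Models.** We use the graphical notation of Pearl (2000), and draw each bidirected edge as an explicit unmeasured parent. A selection diagram $\mathcal D$ is then a DAG over $\mathbf V\cup\mathbf T\cup\{S\}$. Each transportability node in $\mathbf T$ is a root with one child, and the selection node $S$ is a sink. The sets $\mathbf X=\{X_1,\dots,X_k\}$, $\mathbf Y\neq\emptyset$ and $\mathbf Z$ are disjoint subsets of $\mathbf V$. Deleting the edges into $\mathbf X$ gives $\mathcal D_{\overline{\mathbf X}}$. Ancestors, descendants and paths are taken in $\mathcal D_{\overline{\mathbf X}}$ unless stated otherwise, and each node is its own ancestor.

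A *model* gives each variable a finite domain and a conditional distribution given its parents, in the source ($P$) and in the target ($P^*$). The two conditionals agree unless a node of $\mathbf T$ points to the variable. Conditionals of non-treatment variables, including $S$, are strictly positive, so (1) is well defined. The treatment domains are fixed and have at least two values each. The other domains may vary with the model. For a trial arm $\mathbf x^0$ and an outcome value $\mathbf y$, the *bias factor* is

$$\beta=\hat P_{\mathbf x^0}(\mathbf y)\,/\,P^*_{\mathbf x^0}(\mathbf y).$$

We call $\mathbf Z$ *valid* if $\beta=1$ for all models, arms and outcome values.

**Generalization by Adjustment.** The closest work is that of Correa et al. (2019), whose criterion concerns validity alone.[^1] Karvanen (2022) showed that in two of their examples with no valid set, the effect is identified by other formulas. Sensitivity analyses for generalization (Huang, 2022; Asiaee et al., 2026; Boyarsky et al., 2026) bound the error that arises when the trial and the target still differ given the covariates. The finite bias studied here occurs even though $P_{\mathbf x}(\mathbf y\mid\mathbf z,S{=}1)$ transports perfectly.

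[^1]: By st-adjustment we mean their Def. 6. Their single-treatment Def. 4 is stricter: it rejects $\{Z_1,Z_2,Z_3\}$ in the diagram $X\to Z_1\to Z_2\to Z_3\leftarrow X$, $Z_2\leftrightarrow Y$, which Def. 6 accepts.

**Processes without Causal Order.** Oreshkov et al. (2012) studied how laboratories can be connected when no global order among them is assumed. In the classical version, laboratory $i$ receives $x_i$ and returns $r_i=f_i(x_i)$. A conditional distribution $\omega(\mathbf x\mid\mathbf r)$ is a *logically consistent process* if

$$\sum_{\mathbf x}\omega\big(\mathbf x\mid f_1(x_1),\dots,f_k(x_k)\big)=1\quad\text{for all functions } f_1,\dots,f_k \tag{3}$$

(Baumeler and Wolf, 2016a). Baumeler and Wolf (2016b) read (3) as a count of fixed points. Rule (2) is the "Lugano process", due to Araújo and Feix and published by Baumeler and Wolf (2016a).

Simulating a loop by guessing a value and conditioning on the guess being right is also a known idea; see Ferradini et al. (2025). Our sharpness proof adapts it to a prescribed diagram, in which the reweighting in (1) has to do the conditioning. To our knowledge, these processes have not previously been connected to covariate adjustment.

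## 3. Bounding the Bias through Feedback

A prescribing rule usually sees only a summary of each factor, such as "high" or "low". We therefore specify it in terms of readings.

**Definition 1 (Policy).** The *inputs* $C_1,\dots,C_m$ are the variables of $\mathbf V\setminus\mathbf X$ that are parents of a treatment in $\mathcal D$. A *policy* $\omega$ specifies a finite set $\mathcal R_j$ of *readings* for each input. For each $X_i$, it specifies a distribution $\omega_i$ of $X_i$ given its treatment parents and the readings of its input parents. We write $\omega(\mathbf x\mid\mathbf r)=\prod_i\omega_i$. A model *follows* $\omega$ if there are maps $\rho_j$ from the domain of $C_j$ onto $\mathcal R_j$ such that the target mechanism of each $X_i$ is $\omega_i$, applied to the readings $R_j=\rho_j(C_j)$.

Every model follows some policy, since the $\rho_j$ may be identity maps. Next we group the variables that conditioning on $\mathbf Z$ ties together. The groups play the role of the c-components of Tian and Pearl (2002).

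**Definition 2 (Blocks).** A variable of $\mathbf V$ is *free* if it is not in $\mathbf X\cup\mathbf Z$. For a node $V$, let $L(V)$ be the set of free nodes with a directed path to $V$ on which all nodes other than $V$ are free. Thus $V\in L(V)$ when $V$ is free. Let $\mathbf A=(An(\mathbf Z)\cap\mathbf V)\setminus\mathbf X$. The *blocks* are the connected components of the subgraph on $\mathbf A$ after the edges out of $\mathbf Z$ are deleted. A block is *exposed* if it meets $L(\mathbf Y)=\bigcup_{Y\in\mathbf Y}L(Y)$.

**Definition 3 (Boundedness Criterion).** $\mathbf Z$ satisfies the boundedness criterion if

- (i) $(\mathbf Y\perp\!\!\!\perp\mathbf T,S\mid\mathbf Z,\mathbf X)_{\mathcal D_{\overline{\mathbf X}}}$,
- (ii) no node of $\mathbf A$ is both a descendant of $\mathbf X$ and an ancestor of $\mathbf Y$, and
- (iii) no treatment is a parent of a node in an exposed block.

These conditions ignore the edges into $\mathbf X$. The policy enters through the next definition.

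**Definition 4 (Feedback).** For an input $C_j\in\mathbf Z$, let $\Gamma_j=\mathbf X\cap An(C_j)$. For a free input, let $\Gamma_j$ consist of the treatments that are ancestors of $C_j$ or of an exposed block meeting $L(C_j)$. A *feedback map* $f=(f_1,\dots,f_m)$ assigns a reading $f_j(\mathbf x)\in\mathcal R_j$ to each $\mathbf x$, where $f_j$ depends only on the coordinates in $\Gamma_j$. Its *fixed-point count* is

$$N_\omega(f)=\sum_{\mathbf x}\omega\big(\mathbf x\mid f(\mathbf x)\big).$$

For a deterministic policy, $N_\omega(f)$ is the number of solutions of $\mathbf x=\omega(f(\mathbf x))$. The set $\Gamma_j$ may contain treatments given *after* $C_j$ is realized. So this loop can have several solutions or none, although $\mathcal D$ is acyclic.

**Theorem 1 (Sharp Bias Bounds).** *Fix $\mathcal D,\mathbf X,\mathbf Y,\mathbf Z$ and a policy $\omega$. Let $\beta$ range over all models following $\omega$, all arms and all outcome values.*

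- *(a) If $\mathbf Z$ satisfies the boundedness criterion, every $\beta$ is a convex combination of the numbers $N_\omega(f)$.*
- *(b) In that case, even with the arm held fixed,*
$$\inf\beta=\min_fN_\omega(f),\qquad \sup\beta=\max_fN_\omega(f).$$
- *(c) If $\mathbf Z$ violates the criterion, then $\sup\beta=\infty$.*

The proofs are in the appendix. The feedback appears when (1) is summed in a different order. One first generates $\mathbf Z$ under $do(\mathbf x)$, and then redraws the free variables of the exposed blocks from their posterior given $\mathbf Z$. That posterior depends on descendants of the treatments, so a redrawn baseline variable can depend on $\mathbf x$. Part (b) shows that every dependence allowed by Def. 4 can be approached in some model.

**Example 2.** Consider the gene therapy trial of Correa et al. (2019, Fig. 1(b)), for which no valid set exists. It has edges $X\to Z_2\to Z_3\to S$, $X\to Y$ and $T\to Z_1$, and $Z_1$ points to $X$, $Z_3$ and $Y$. The unmeasured causes are $X\leftarrow U\to Z_3$ and $Z_3\leftarrow U'\to Y$.

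The set $\{Z_1,Z_2,Z_3\}$ satisfies Def. 3, with one exposed block, $\{Z_3,U,U'\}$. The input $U$ receives feedback from $X$, and the input $Z_1$ receives none. For binary $X$ with target propensity $e(z_1,u)$, the counts are $1+e(z_1,u_1)-e(z_1,u_0)$. This gives the sharp bound

$$|\beta-1|\le\max_{z_1,u_0,u_1}\big|e(z_1,u_1)-e(z_1,u_0)\big| .$$

No assumption is made about the strength of selection or of the hidden effects on $Z_3$ and $Y$.

**Example 3.** In Example 1 the blocks are the sets $\{D_i\}$ and the exposed sets $\{U_i,E_i\}$. The criterion holds, and the input $U_i$ has $\Gamma_i=\{X_i\}$. Under the guideline $X_1=r_3,\ X_2=r_1,\ X_3=r_2$, the loop has 0, 1 or 2 solutions, depending on $f$. Hence $\inf\beta=0$ and $\sup\beta=2$.

### 3.1. Evaluating the Bounds for Additive Policies

For linear probability models the count is a permanent.

**Proposition 1.** *Suppose that $m=k$, that $\Gamma_j=\{X_j\}$ for all $j$, and that treatments and readings take values in $\{0,1\}$. Let the treatments be independent given $\mathbf r$, with $\omega_i(1\mid\mathbf r)=a_i+\sum_jb_{ij}r_j$. Then, with $B=(b_{ij})$ and $s_j=f_j(1)-f_j(0)$,*

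$$N_\omega(f)=\operatorname{per}\big(I+B\operatorname{diag}(s)\big).$$

**Example 4.** In Fig. 3(a) of Correa et al. (2019), each of two treatments is confounded with a side effect of the other, and no admissible order exists. Prop. 1 applies to $\{Z_1,\dots,Z_4\}$ with $b_{11}=b_{22}=0$, and gives the sharp bound $|\beta-1|\le|b_{12}b_{21}|$. If each hidden factor moves a prescribing probability by $0.2$, adjustment errs by at most 4% of the true risk. Along a longer cycle, all the coefficients multiply in the same way.

## 4. Characterizing the Exact Policies

Call a policy *exact* for $\mathbf Z$ if $\beta=1$ in every model following it, for all arms and outcome values. Thm. 1 reduces exactness to one equation per feedback map. There can be doubly exponentially many such maps, so we look for a more direct test.

Let $M_j$ be the operator that averages a function of $\mathbf r$ uniformly over $r_j$. For $J\subseteq\{1,\dots,m\}$, put

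$$\Pi_J=\prod_{j\in J}(1-M_j)\prod_{j\notin J}M_j,\qquad \Gamma_J=\bigcup_{j\in J}\Gamma_j .$$

Thus $\Pi_J$ extracts the $J$-interaction in the analysis of variance.

**Theorem 2 (Exact Policies).** *The following are equivalent.*

- *(a) $\omega$ is exact for $\mathbf Z$.*
- *(b) $\mathbf Z$ satisfies the boundedness criterion, and $N_\omega(f)=1$ for every feedback map $f$.*
- *(c) $\mathbf Z$ satisfies the boundedness criterion, and for every nonempty $J$ and every value $\mathbf u$ of $\Gamma_J$, the marginal $\omega(\mathbf u\mid\mathbf r)$ satisfies $\Pi_J\,\omega(\mathbf u\mid\cdot)=0$.*

In words, no group of inputs may interact in determining the treatments that feed back into that group. Condition (c) can be checked in time polynomial in the sizes of $\mathcal D$ and of the table $\omega(\mathbf x\mid\mathbf r)$.

When $\Gamma_j=\{X_j\}$ for all $j$, the equivalence of (b) and (c) is the classical case of the known linear constraints on process matrices (Araújo et al., 2015; Oreshkov and Giarmatzi, 2016; see also Dourdent et al., 2026). Thm. 2 allows arbitrary sets $\Gamma_j$ and ties both conditions to adjustment.

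The st-adjustment criterion explains validity by an order. One might expect exactness to be explained by an order too, perhaps one that varies between patients. In Example 1, call a policy *ordered* if it can be carried out by deciding the treatments one at a time, consulting $r_i$ only after $X_i$ has been decided. The next treatment to decide may depend on chance and on the readings seen so far.

**Corollary 1.** *In the diagram of Example 1, include all edges $U_j\to X_i$, and the edges $X_j\to X_i$ for $j<i$, so that every conditional distribution $\omega(\mathbf x\mid\mathbf r)$ is a policy. Then the exact policies are precisely the logically consistent processes (3). For $k=3$, policy (2) is exact and is not ordered.*

Three treatments are needed for this, because classical processes with two laboratories are mixtures of ordered ones (Oreshkov et al., 2012). The trial and the target population are both ordinary acyclic systems. The loop arises only when (1) combines them.

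## 5. Choosing Covariates when the Policy Is Unknown

If nothing is known about prescribing, we can optimize Thm. 1 over policies.

**Definition 5 (Feedback Graph).** The digraph $\mathcal F$ has vertex set $\mathbf X$. It has an arc $X_l\to X_i$ if $X_l$ is a parent of $X_i$ in $\mathcal D$, or if $X_l\in\Gamma_j$ for some input parent $C_j$ of $X_i$. Loops are allowed and count as cycles. Let $\operatorname{fix}(\mathcal F)$ be the largest number of fixed points of a map $F$ from the domain of $\mathbf X$ to itself in which each $F_i$ depends only on the in-neighbors of $X_i$.

**Corollary 2.** *Let $\mathbf Z$ satisfy the boundedness criterion. Over all models, $\sup\beta=\operatorname{fix}(\mathcal F)$, and $\inf\beta=0$ if $\mathcal F$ has a cycle. A set is valid if and only if it satisfies the boundedness criterion and its feedback graph is acyclic.*

The last sentence describes the valid sets of Correa et al. (2019) without reference to an order. If every treatment has $q$ values, $\log_q\operatorname{fix}(\mathcal F)$ is the *guessing number* of $\mathcal F$ (Riis, 2007).

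**Example 5.** Every digraph arises as $\mathcal F$ in Example 1, by adding $U_j\to X_i$ for each arc $j\to i$. The five-cycle with arcs in both directions has guessing number $5/2$ when $q$ is a square (Christofides and Markström, 2011). With five four-level treatments in this pattern, the worst overstatement is therefore a factor of 32.

Now suppose that only the variables in a set $\mathbf W$ are measured in the target. For ordinary adjustment, an admissible subset of $\mathbf W$ can be found in polynomial time (van der Zander et al., 2019). Here, adding a covariate may remove one arc of $\mathcal F$ while creating another elsewhere, and this makes the search hard.

**Theorem 3.** *Given $\mathcal D,\mathbf X,\mathbf Y,\mathbf W$, it is NP-complete to decide whether some $\mathbf Z\subseteq\mathbf W$ is valid. It is also NP-hard to decide whether some $\mathbf Z\subseteq\mathbf W$ satisfies st-adjustment. Both statements hold with one outcome and no transportability nodes.*

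A polynomial-delay listing algorithm would produce a first set, or report that there is none, in polynomial time. So no such algorithm exists for st-adjustment unless P = NP. The delay analysis of Correa et al. (2019, Thm. 6) assumes that every surviving branch of their search ends in an output. A branch can, however, pass their separation test and contain no admissible set.

## 6. Conclusions

We determined how the treatment policy of the target population governs the bias of generalization by adjustment. When the bias factor is bounded, it is an average of fixed-point counts whose extremes are sharp (Thm. 1). This characterizes the exact policies (Thm. 2), including some that no ordering explains (Cor. 1), and shows that finding a valid set is NP-complete (Thm. 3).

The bounds are sharp over models, and our constructions approach them with rare outcomes. Particular observed distributions may allow narrower bounds. The results concern formula (1), and other formulas may identify the effect where it fails.

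## A. Appendix: Proofs in Section 3

Write $\mathbb E_{\mathbf x}$ for expectation under $P^*_{\mathbf x}$, and let $n=|\mathbf V|$.

### A.1. Proof for Theorem 1(a)

*Step 1: rewriting the formula.* By (i), $P_{\mathbf x^0}(\mathbf y\mid\mathbf z,S{=}1)=P^*_{\mathbf x^0}(\mathbf y\mid\mathbf z)$. Call this $g(\mathbf z)$. The target distribution factorizes as $P^*(\mathbf v)=\omega(\mathbf x\mid\mathbf r)P^*_{\mathbf x}(\mathbf v\setminus\mathbf x)$. Hence

$$\hat P_{\mathbf x^0}(\mathbf y)=\sum_{\mathbf x}\mathbb E_{\mathbf x}\big[\omega(\mathbf x\mid\mathbf R)\,g(\mathbf Z)\big]. \tag{4}$$

*Step 2: the outcome.* Let $\mathbf H$ be the set of free nodes in exposed blocks, and let $\mathbf O=\mathbf A\setminus\mathbf H$, which contains $\mathbf Z$. Put $\lambda(\mathbf a)=P^*_{\mathbf x^0}(\mathbf y\mid\mathbf a)$.

The set $\mathbf A\cup\mathbf X$ is ancestral within $\mathbf V$, so given $\mathbf A$ the remaining variables are generated by their own conditionals. Thus $\lambda$ depends only on nodes of $\mathbf A$ that are in $\mathbf Y$, or that have a directed path to $\mathbf Y$ whose other nodes lie outside $\mathbf A$. Each such node is in $\mathbf Z$ or in $L(\mathbf Y)$, and by (ii) it does not descend from $\mathbf X$. So $\lambda$ is a function of the non-descendants of $\mathbf X$ in $\mathbf Z\cup\mathbf H$.

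*Step 3: the posterior.* We have

$$P^*_{\mathbf x}(\mathbf a)=\prod_{\text{blocks }\mathbf B}\ \prod_{V\in\mathbf B}P^*(v\mid pa_V).$$

A free parent of a node of $\mathbf B$ lies in $\mathbf B$. Given $\mathbf Z$, the free parts of the blocks are therefore independent.

For an exposed block $\mathbf B$, the conditional law $q_{\mathbf B}(\cdot\mid\mathbf z)$ of its free part does not involve $\mathbf x$, by (iii). It involves $\mathbf z$ only through $\mathbf Z\cap An(\mathbf B)$. So $P^*_{\mathbf x}(\mathbf h\mid\mathbf o)$ is the product of the $q_{\mathbf B}$, for every $\mathbf x$. With Step 2, this gives

$$g(\mathbf Z)=\mathbb E_{\mathbf x}[\lambda\mid\mathbf Z]=\mathbb E_{\mathbf x}[\lambda\mid\mathbf O]\qquad\text{for every }\mathbf x.$$

Substitute this into (4), and use the fact that conditional expectation is self-adjoint:

$$\hat P_{\mathbf x^0}(\mathbf y)=\sum_{\mathbf x}\mathbb E_{\mathbf x}\Big[\lambda\;\mathbb E_{\mathbf x}[\omega(\mathbf x\mid\mathbf R)\mid\mathbf Z]\Big]=\sum_{\mathbf x}\mathbb E_{\mathbf x}\Big[\lambda\;\mathbb E_{\mathbf x}[\omega(\mathbf x\mid\mathbf R)\mid\mathbf O]\Big]. \tag{5}$$

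*Step 4: a random feedback map.* Write each non-treatment variable of the target as a function of its parents and an independent uniform seed. Using the same seeds for all $\mathbf x$, let $V(\mathbf x)$ be the value of $V$ under $do(\mathbf x)$. It depends on $\mathbf x$ only through $\mathbf X\cap An(V)$. By Step 2, $\Lambda=\lambda(\mathbf A(\mathbf x))$ is the same for all $\mathbf x$, and $\mathbb E\Lambda=P^*_{\mathbf x^0}(\mathbf y)$.

Now modify these values as follows.

1. Keep $\mathbf O(\mathbf x)$.
2. Redraw the free part of each exposed block $\mathbf B$ from $q_{\mathbf B}(\cdot\mid\mathbf Z(\mathbf x))$. Use one fresh seed per block, shared by all $\mathbf x$.
3. Recompute the non-treatment variables outside $\mathbf A$ from their parents and their seeds.

Let $f(\mathbf x)$ be the readings of the inputs after this modification.

We check that $f$ is a feedback map. An input in $\mathbf O$ is unchanged. A redrawn node of $\mathbf B$ depends on $\mathbf x$ only through $\mathbf X\cap An(\mathbf B)$, which covers the inputs in $\mathbf H$. An input $C_j\notin\mathbf A$ is computed from seeds, from treatments in $An(C_j)$, and from nodes of $\mathbf A$ that reach $C_j$ by a directed path whose other nodes lie outside $\mathbf A$. Each of those nodes is in $\mathbf O\cap An(C_j)$ or in $\mathbf H\cap L(C_j)$. In every case $f_j$ depends only on $\Gamma_j$.

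Given the original seeds of $\mathbf A$, which determine $\Lambda$, the modified values have law $P^*_{\mathbf x}(\cdot\mid\mathbf O=\mathbf O(\mathbf x))$. So the last expression in (5) equals $\sum_{\mathbf x}\mathbb E[\Lambda\,\omega(\mathbf x\mid f(\mathbf x))]$. Therefore

$$\beta=\mathbb E[\Lambda\,N_\omega(f)]\,/\,\mathbb E[\Lambda].\qquad\square$$

### A.2. Proof for Theorem 1(b)

**Lemma 1.** *Let $\mathbf B$ be an exposed block.*

- *(a) For $V\in\mathbf B$, the set $L(V)$ is a nonempty subset of $\mathbf B$.*
- *(b) Every free node of $\mathbf B$ lies in $L(Z)$ for some $Z\in\mathbf B\cap\mathbf Z$. In particular, $An(\mathbf B)=An(\mathbf B\cap\mathbf Z)$.*
- *(c) If a labelling of the free nodes of $\mathbf B$ is constant on $L(Z)$ for each $Z\in\mathbf B\cap\mathbf Z$, then it is constant.*

*Proof.* A directed path of free nodes leading to $V$ lies in $\mathbf A$ and loses no edge in Def. 2. So $L(V)\subseteq\mathbf B$. If $V\in\mathbf Z$, then $V$ has a remaining edge, because $\mathbf B$ is connected and also contains a free node. That edge comes from a free parent, which proves (a).

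For (b), follow a directed path from the free node to its first node in $\mathbf Z$.

For (c), give each $Z\in\mathbf B\cap\mathbf Z$ the common label of $L(Z)$. The two ends of a remaining edge $U\to V$ then have the same label. This is immediate if $V\in\mathbf Z$. Otherwise both ends lie in one set $L(Z)$, by (b). Connectedness finishes the proof. $\square$

We use two conventions here and in A.3.

*Events.* We bound the bias factor of an event $\mathcal Y$ about $\mathbf Y$. It is a weighted average of the factors of the values $\mathbf y\in\mathcal Y$. So some value has a factor at least as large, and some value has one at most as large.

*Positivity.* We describe conditionals that contain zeros, and then mix each non-treatment conditional with the uniform distribution, with weight $\eta\to0$. Variables are tuples, and each input has a coordinate ranging over $\mathcal R_j$ that serves as its reading.

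Fix an arm $\mathbf x^0$ and a feedback map $f$. By part (a), it suffices to construct models and events whose bias factors tend to $N_\omega(f)$.

*Construction.* The source and target conditionals are equal, the treatments follow $\omega$, and $S$ is an independent coin. For each exposed block $\mathbf B$, choose $U_{\mathbf B}\in\mathbf B\cap L(\mathbf Y)$, and choose $Z_{\mathbf B}\in\mathbf B\cap\mathbf Z$ with $U_{\mathbf B}\in L(Z_{\mathbf B})$. All random draws below are independent.

- Each free node of an exposed block $\mathbf B$ draws a *guess*. The guess is blank with probability $1-\delta$. Otherwise it is a uniform value of $\mathbf X\cap An(\mathbf B)$.
- The node $U_{\mathbf B}$ also draws a bit $e_{\mathbf B}$, equal to 1 with probability $\varepsilon$.
- Every non-treatment variable $V$ stores the values of $\mathbf X\cap An(V)$. A free variable also stores all draws made in $L(V)$.
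- Each $Z\in\mathbf Z$ in an exposed block reports *pass* if the guesses in $L(Z)$ are all equal, and are either blank or agree with the treatments on $\mathbf X\cap An(Z)$. Otherwise it reports *fail*.
- The node $Z_{\mathbf B}$ also reports an *alarm* bit. The alarm is on exactly when $e_{\mathbf B}=1$ or the guess of $U_{\mathbf B}$ is not blank.
- An input $C_j$ obtains its reading by evaluating $f_j$. It takes the arguments in $An(C_j)$ from its stored treatments. If it is free, it takes the other arguments from stored guesses, one for each exposed block meeting $L(C_j)$. If these are blank or inconsistent, it uses a default reading.

Each variable can compute these quantities from its parents, since $L(V)\setminus\{V\}$ is the union of the sets $L(U)$ over the free parents $U$ of $V$. Let $\mathcal Y$ be the event that all the bits $e_{\mathbf B}$, as stored in $\mathbf Y$, equal 1.

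*Passing to $\eta=0$.* For $\eta>0$, sum the first identity in (5) over $\mathbf y\in\mathcal Y$. The contribution of a pair $(\mathbf x,\mathbf z)$ is

$$\mathbb E_{\mathbf x}[\lambda\,1_{\mathbf Z=\mathbf z}]\;\mathbb E_{\mathbf x}[\omega(\mathbf x\mid\mathbf R)\,1_{\mathbf Z=\mathbf z}]\,\big/\,P^*_{\mathbf x}(\mathbf z).$$

All three quantities are polynomials in $\eta$, and the contribution is at most $P^*_{\mathbf x}(\mathbf z)$. So it extends continuously to $\eta=0$, with value 0 if $\mathbf z$ is then impossible. At $\eta=0$, $\lambda$ is almost surely the indicator that all $e_{\mathbf B}=1$. The bias factor of $\mathcal Y$ therefore tends to

$$\sum_{\mathbf x}\mathbb E_{\mathbf x}\Big[\mathbb E_{\mathbf x}[\omega(\mathbf x\mid\mathbf R)\mid\mathbf Z]\ \Big|\ \text{all }e_{\mathbf B}=1\Big]. \tag{6}$$

*Evaluating (6).* Fix $\mathbf x$. Under $do(\mathbf x)$, the only random coordinates of $\mathbf Z$ are the reports. Let $\mathbf z^\star$ be the value in which all tests pass and all alarms are on. Given that all $e_{\mathbf B}=1$, this value occurs whenever all guesses are blank. So it has conditional probability at least $(1-\delta)^n$.

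By Lemma 1, a block $\mathbf B$ produces the reports in $\mathbf z^\star$ in exactly two disjoint ways.

- All its guesses equal the restriction of $\mathbf x$ to $An(\mathbf B)$. This has probability at least $(\delta/d)^n$, where $d$ is the number of values of $\mathbf X$.
- All its guesses are blank and $e_{\mathbf B}=1$. This has probability at most $\varepsilon$.

The blocks are independent. As $\varepsilon\to0$, the probability given $\mathbf z^\star$ that all guesses are correct thus tends to 1. Correct guesses give $\mathbf R=f(\mathbf x)$. Letting $\varepsilon\to0$ and then $\delta\to0$, expression (6) tends to $\sum_{\mathbf x}\omega(\mathbf x\mid f(\mathbf x))=N_\omega(f)$. $\square$

### A.3. Proof for Theorem 1(c)

Fix $\mathbf r$ and $\mathbf x$ with $w=\omega(\mathbf x\mid\mathbf r)>0$. Before perturbation, let the readings equal $\mathbf r$ constantly. In the target, $\mathbf X=\mathbf x$ then has probability $w$, independently of the random draws of the other variables. In each case we find $\mathbf x^0$, $\mathbf z^\star$ and $\mathcal Y$ such that

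$$P_{\mathbf x^0}(\mathbf z^\star,S{=}1)>0,\qquad P_{\mathbf x^0}(\mathcal Y\mid\mathbf z^\star,S{=}1)=1,$$
$$P^*(\mathbf z^\star)\ge w(1-\delta)^n,\qquad P^*_{\mathbf x^0}(\mathcal Y)=\delta .$$

These quantities are continuous at $\eta=0$. The term $\mathbf z^\star$ of (1) alone then contributes, in the limit, at least $w(1-\delta)^n/\delta$ to the bias factor. This is unbounded as $\delta\to0$. Unless stated otherwise, non-treatment variables are constant and $S=1$.

*Condition (ii) fails.* Some $X_i$ has a child $Q\in\mathbf A\cap An(\mathbf Y)$. Choose $\mathbf x^0$ with $x^0_i\ne x_i$. Let $Q$ be Bernoulli$(\delta)$ when $X_i=x_i^0$, and 1 otherwise. Let its descendants in $\mathbf V$ copy it. Both $\mathbf Z$ and $\mathbf Y$ then reveal $Q$. Take $\mathbf z^\star$ and $\mathcal Y$ to correspond to $Q=1$.

In the remaining cases, every free node $V$ draws a Bernoulli$(\delta)$ *flag* and stores the flags of $L(V)$. To *test* an exposed block $\mathbf B$, let each $Z\in\mathbf B\cap\mathbf Z$ pass when the flags in $L(Z)$ agree. Let $\mathbf z^\star$ mean that all pass, and let $\mathcal Y$ mean that a fixed node of $\mathbf B\cap L(\mathbf Y)$ has flag 1. By Lemma 1, $\mathbf z^\star$ occurs exactly when the flags of $\mathbf B$ are all 0 or all 1. It remains to exclude the all-zero case in the trial while keeping it in the target.

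*Condition (iii) fails.* Let $X_i\to Q$ with $Q$ in an exposed block $\mathbf B$, and choose $\mathbf x^0$ with $x_i^0\ne x_i$. Test $\mathbf B$, with one change. The node $Q$ raises an objection when $X_i=x_i^0$ and the flags in $L(Q)$ are all 0. The objection is passed along free nodes to a node of $\mathbf B\cap\mathbf Z$, possibly $Q$ itself, and makes it fail. In arm $\mathbf x^0$, the value $\mathbf z^\star$ now occurs exactly when all flags of $\mathbf B$ are 1. In the target, it occurs whenever $\mathbf X=\mathbf x$ and all flags are 0.

*Condition (i) fails.* Take an open path from $S$, or from some $T\in\mathbf T$, to a node of $\mathbf Y$. Its interior non-colliders are free, and its colliders lie in $\mathbf A$.

Suppose first that it has no collider. If it starts at $T$, the child $Q$ of $T$ lies in $L(\mathbf Y)$. Force the flag of $Q$ to be 1 in the source. If it starts at $S$, its top node $Q$ lies in $L(S)\cap L(\mathbf Y)$. Let $S$ equal the flag of $Q$. In both cases keep $\mathbf Z$ constant, and let $\mathcal Y$ mean that this flag is 1.

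Suppose next that it has colliders. Consider its nodes in $\mathbf V$ that are colliders or that lead to a collider by a directed subpath. They form a subpath inside $\mathbf A$ with no edge out of $\mathbf Z$, so they lie in one block $\mathbf B$. The last of them is in $L(\mathbf Y)$, so $\mathbf B$ is exposed. Test $\mathbf B$.

If the path starts at $T$, the child of $T$ lies in $\mathbf B$. Let it object to all-zero flags as above, in the source only. If the path starts at $S$, the first node of the subpath lies in $\mathbf B\cap L(S)$. Let $S$ equal its flag. Either way, the all-zero case is excluded from the trial data and retained in the target. $\square$

### A.4. Proof for Proposition 1

Put $\sigma_i=2x_i-1$. There are constants $c_i$, depending on $f$, such that

$$2\,\omega_i(x_i\mid f(\mathbf x))=1+\sigma_i\Big(c_i+\sum_jb_{ij}s_j\sigma_j\Big).$$

With $\sigma$ uniform on $\{\pm1\}^k$, expanding the product over $i$ gives

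$$N_\omega(f)=\sum_{K\subseteq\{1,\dots,k\}}\mathbb E\Big[\prod_{i\in K}\sigma_i\prod_{i\in K}\Big(c_i+\sum_jb_{ij}s_j\sigma_j\Big)\Big].$$

A monomial of the second product has at most $|K|$ factors $\sigma_j$. It survives the expectation only if it contains each $\sigma_j$ with $j\in K$ exactly once. So the term for $K$ is the principal permanent of $B\operatorname{diag}(s)$ on $K$. These sum to $\operatorname{per}(I+B\operatorname{diag}(s))$. $\square$

## B. Appendix: Proofs in Section 4

### B.1. Proof for Theorem 2

Thm. 1 gives the equivalence of (a) and (b).

The function $h_J(\mathbf u,\mathbf r_J)=\Pi_J\,\omega(\mathbf u\mid\mathbf r)$ depends only on the readings in $J$, and it averages to zero over each of them. The maps $f_J=(f_j)_{j\in J}$ depend only on $\Gamma_J$. Since $\sum_J\Pi_J$ is the identity,

$$N_\omega(f)=\sum_JN_J(f),\qquad N_J(f)=\sum_{\mathbf u}h_J\big(\mathbf u,f_J(\mathbf u)\big),\qquad N_\emptyset=1,$$

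where $\mathbf u$ ranges over the values of $\Gamma_J$. So (c) implies (b).

Conversely, assume (b). Regard each $f_j$ as a table indexed by the values of $\Gamma_j$, and let $\bar M_j$ average uniformly over this table. Then $\bar M_jN_J=0$ for $j\in J$, and $\bar M_jN_J=N_J$ otherwise. Applying $\prod_{j\in J}(1-\bar M_j)\prod_{j\notin J}\bar M_j$ to the identity $N_\omega\equiv1$ gives $N_J\equiv0$ for every $J\neq\emptyset$.

Fix $\mathbf u$ and $\mathbf r_J$. Set $f_j(\mathbf u)=r_j$ for $j\in J$, and average $N_J$ over all other table entries. Any $\mathbf u'\ne\mathbf u$ differs from $\mathbf u$ on some $\Gamma_j$ with $j\in J$. Then $f_j(\mathbf u')$ is uniform and independent of the other tables, so the term for $\mathbf u'$ averages to zero. What remains is $h_J(\mathbf u,\mathbf r_J)=0$, which is (c). $\square$

For the running time, discard the inputs that have a single reading. The number of sets $J$ is then at most the number of values of $\mathbf r$.

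### B.2. Proof for Corollary 1

By Example 3, the boundedness criterion holds and $\Gamma_i=\{X_i\}$. So Thm. 2(b) is exactly (3).

The two properties of (2) are known for the Lugano process, and we verify them for completeness. The policy prescribes at most one drug. Hence each marginal $\omega(\mathbf u\mid\mathbf r)$ on $\Gamma_J$ is an affine combination of the functions $x_j(\mathbf r)$ with $j\in J$. Since $x_j(\mathbf r)$ does not depend on $r_j$, the operator $\Pi_J$ annihilates it. It also annihilates constants. By Thm. 2(c), the policy is exact.

In an ordered policy, the first decision is made before any reading is seen. Some assignment $X_i=x_i$ therefore has positive probability under every $\mathbf r$. If the policy is deterministic, this makes $X_i$ constant. No treatment in (2) is constant. $\square$

## C. Appendix: Proofs in Section 5

### C.1. Proof for Corollary 2

Given $\omega$ and $f$, write each $\omega_i$ as a function of its arguments and an independent seed. Substitute $f(\mathbf x)$ for the readings. This defines a random map $F$ of the kind in Def. 5, with $\Pr(F(\mathbf x)=\mathbf x)=\omega(\mathbf x\mid f(\mathbf x))$. So $N_\omega(f)$ is the expected number of fixed points of $F$.

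Conversely, let $F$ be any such map. Take $\mathcal R_j$ to be the domain of $\Gamma_j$, and $f_j$ the projection onto it. Let $\omega_i$ evaluate $F_i$, taking each argument from a treatment parent or from the reading of a suitable input parent. Then $N_\omega(f)$ is the number of fixed points of $F$.

By Thm. 1, the supremum and infimum of $\beta$ over all models are thus the largest and smallest numbers of fixed points of these maps. If $\mathcal F$ is acyclic, solving in topological order gives exactly one fixed point. If $\mathcal F$ has a cycle, name two values 0 and 1 in each domain, and copy a bit around the cycle with one negation. This map has no fixed point. Together with Thm. 1(c), this proves all the claims. $\square$

### C.2. Proof for Theorem 3

By Cor. 2, validity can be checked in polynomial time, so the first problem is in NP. We reduce from satisfiability of CNF formulas in which each clause has only positive or only negative literals, which is NP-complete (Gold, 1978). After eliminating pure variables, we may assume that every variable occurs with both signs.

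*Construction.* For each occurrence $o$ of a literal, let $o^+$ be the next occurrence in its clause, cyclically. Create the edges

$$X_o\to D_o\to E_o\leftarrow U_o\to Y,\qquad X_o\to Y.$$

- If $o$ is positive, add $E_o\to S$ and a node $G_o$ with $U_o\to G_o\to X_{o^+}$.
- If $o$ is negative, add $U_o\to X_{o^+}$. Also add $E_o\to G_p$ for each positive occurrence $p$ of the same variable.

The graph is acyclic: list the $U$ nodes, the negative chains $X_o,D_o,E_o$, the $G$ nodes, the positive chains, and then $S$ and $Y$. Let $\mathbf W$ consist of all $D$, $E$ and $G$ nodes.

*A valid set gives a satisfying assignment.* Let $\mathbf Z\subseteq\mathbf W$ be valid. Declare a variable true if $G_p\in\mathbf Z$ for one of its positive occurrences $p$. Whenever $E_o\in\mathbf A$, the nodes $E_o$ and $U_o$ lie in one exposed block, and $X_o$ is an ancestor of that block.

For positive $o$, the path $S\leftarrow E_o\leftarrow U_o\to Y$ forces $E_o\in\mathbf Z$. If the literal is false, then $G_o$ is free and $U_o\in L(G_o)$. So $\mathcal F$ has the arc $X_o\to X_{o^+}$.

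For negative $o$, a false literal means that some child $G_p$ of $E_o$ is in $\mathbf Z$. So $E_o\in\mathbf A$, and the input $U_o$ gives the arc $X_o\to X_{o^+}$.

A false clause would thus give a cycle in $\mathcal F$, contradicting Cor. 2.

*A satisfying assignment gives a valid set.* Let $\mathbf Z$ contain every $D_o$, and $E_o$ for every positive $o$. For each true variable, add $G_o$ for its positive occurrences and $E_o$ for its negative ones.

The blocks are then the sets $\{D_o\}$ and the exposed sets $\{U_o,E_o\}$ with $E_o\in\mathbf Z$, the latter joined by $G_o$ when $G_o\in\mathbf Z$. Condition (i) holds because all parents of $S$ are in $\mathbf Z$. Conditions (ii) and (iii) follow from the list of blocks.

By Def. 4, $\mathcal F$ has the arc $X_o\to X_{o^+}$ exactly when literal $o$ is false. All its other arcs lead from negative to positive occurrences. Every clause has a true literal, so $\mathcal F$ is acyclic and $\mathbf Z$ is valid.

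*The st-adjustment criterion.* A set satisfying st-adjustment is valid (Correa et al., 2019, Thm. 3). It remains to show that the set just constructed satisfies it. All its members descend from $\mathbf X$. Besides (i), the criterion then asks for an order in which each member satisfies one of two conditions.

1. It is d-separated from $Y$ in $\mathcal D_{\overline{\mathbf X}}$, given $\mathbf X$ and its predecessors.
2. It is d-separated from $\mathbf X$ given its predecessors, after we delete from $\mathcal D$ the edges into those treatments that are not ancestors, in $\mathcal D$, of a predecessor.

Sort the occurrences topologically in $\mathcal F$, with the negative ones first. In this order list $D_o$, followed by $E_o$ if $E_o\in\mathbf Z$. Insert the nodes $G_o\in\mathbf Z$ between the negative and the positive parts.

Each $D_o$ satisfies condition 1. Its only parent is a treatment, and neither $Y$ nor any predecessor descends from it.

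Now take $E_o$ or $G_o$ in $\mathbf Z$, and work in the graph of condition 2. No treatment or predecessor descends from this node, and all its parents other than $U_o$ precede it. So an open path to $\mathbf X$ must pass through $U_o$ and continue to another child of $U_o$.

- A path through $Y$, or through an $E_o$ not yet listed, meets a closed collider at that node or at $S$.
- A path through an already listed $G_o$ is blocked at $G_o$ or at one of its other parents.
- In the remaining cases, literal $o$ is false. Then $o^+$ comes later in the order, and the edge into $X_{o^+}$ has been deleted. If $o$ is positive, this leaves $G_o$ as a closed collider.

So condition 2 holds, and $\mathbf Z$ satisfies st-adjustment. $\square$
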